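# Treewidth-based guarantees for low-order Sherali-Adams relaxations of nearly satisfiable unique games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sherali-Adams (SA) relaxation of order $t+1$ is exact for problems of treewidth $t$. This paper studies much smaller orders for unique games, that is, systems of pairwise permutation constraints. Suppose that the constraint graph has no $K_h$ minor, as holds with $h=t+2$ at treewidth $t$, and let $L\ge2$. We prove that if the relaxation of order $L^{O(1)}h^{1/L}$ has cost at most $\varepsilon$, then some labeling violates at most a fraction $O(\sqrt{\varepsilon L\log L}+2^{\log^*h}\varepsilon)$ of the constraints. The bound is independent of the number of variables and of the alphabet. For fixed $L$ it is informative up to $\varepsilon$ of order $2^{-\log^*h}$, whereas low-diameter decompositions stop at order $1/\log h$. In this range it yields a gap decision algorithm that is subexponential in $h$ and polynomial in the number of variables. For binary variables we also obtain a bound in terms of pathwidth that covers constant $\varepsilon$. The main tool is a random partition into parts that each lie close to $h^{O(1)}$ vertices. We show that its optimal Lipschitz constant is $\Theta(2^{\log^*h})$.

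**Keywords:** Sherali-Adams hierarchy; treewidth; graph minors; unique games; MAX-CUT; random partitions.

## 1 Introduction

The SA relaxation of order $r$ replaces a distribution on $n$ variables by consistent distributions on sets of at most $r$ variables. It is exact at order $n$. Wainwright and Jordan [20] showed that it is already exact at order $t+1$, where $t$ is the treewidth. For exactness, then, treewidth takes the place of dimension. Their theorem leaves open what treewidth contributes when the affordable order is far below $t$.

In terms of $n$, low orders are known to be powerful for unique games. Arora, Barak and Steurer [3] approximate nearly satisfiable instances in time exponential in a small power $n^\alpha$. Barak, Raghavendra and Steurer [4] obtained such guarantees from semidefinite hierarchies. Hopkins, Schramm and Trevisan [15], building on O'Donnell and Schramm [18], showed that SA at order $n^\alpha\log q$ separates nearly satisfiable instances from highly unsatisfiable ones, where $q$ is the alphabet size. These results improve on exactness only when the treewidth is polynomially large in $n$.

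Guarantees in terms of an excluded minor $K_h$ come from cutting the graph into pieces of small diameter [2, 13]. Even with the optimal decompositions of Conroy and Filtser [11], that approach needs relaxed cost $\varepsilon=O(1/\log h)$. Semidefinite rounding [9] needs $\varepsilon=O(1/\log q)$. The replacement of $n$ by treewidth has also been studied for approximation of independent sets [7].

Our main contribution is to show that order $O(h^\alpha)$ suffices, for every alphabet, as soon as $\varepsilon\le c(\alpha)2^{-\log^*h}$. Here $\log^*$ is the iterated binary logarithm. The proof has two parts. First, we partition the graph so that each part lies near a small set of *anchors*. Such a partition is far cheaper than one with parts of small diameter. Second, we round an anchored part of arbitrary size using high-order marginals on its anchors alone.

For binary variables, a separate argument covers constant $\varepsilon$, with pathwidth in place of $h$. We do not settle the case of constant $\varepsilon$ for treewidth, or for unbounded alphabets.

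## 2 The hierarchy and its rounding

### 2.1 Notation and set-up

A *unique game* has variables $x_u\in[q]$, $u\in V$, with $q\ge2$. A constraint $e=(u,v,\pi_e)$ joins distinct variables and requires $x_v=\pi_e(x_u)$, where $\pi_e$ is a permutation. The constraints have positive weights $w_e$ summing to one, and they define a graph $G$. We write $\mathrm{opt}$ for the least weight violated by a labeling.

A *solution of order $r$* is a family of distributions on $[q]^U$, $|U|\le r$, that agree on intersections. We denote its local probabilities and expectations by $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$. Its *cost* is $\sum_ew_e\varepsilon_e$, where $\varepsilon_e=\tilde{\mathbb P}(x_v\ne\pi_ex_u)$.

Given a solution of order at least three and cost at most $\varepsilon>0$, give $e$ the *length* $\ell_e=\varepsilon_e+\varepsilon$. Thus $\sum_ew_e\ell_e\le2\varepsilon$. If the permutations along a walk from $u$ to $v$ compose to $\pi$, then induction using triples gives

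$$\tilde{\mathbb P}(x_v\ne\pi x_u)\le\text{length of the walk}.\tag{1}$$

All constants, including those in $O(\cdot)$, are absolute unless stated otherwise.

### 2.2 Soft labelings

Let $F$ be a nonempty set of constraints, with weights rescaled to sum to one. Its *mean length* is $\bar\ell=\sum_{e\in F}w_e\ell_e$. Put $d_u=\frac12\sum_{e\in F,\,e\ni u}w_e$. For an $\mathbb R^q$-valued function $g$ on the vertices of $F$, define

$$\mathcal E(g)=\tfrac12\sum_{e=(u,v,\pi_e)\in F}w_e|g(v)-\pi_eg(u)|^2,\qquad\|g\|^2=\sum_ud_u|g(u)|^2,$$

where permutations act on coordinates. For scalar functions we omit $\pi_e$. A *soft labeling* is a nonzero $g\ge0$ such that each $g(u)$ has at most one nonzero coordinate. Its *quotient* is $\mathcal E(g)/\|g\|^2$.

The following is Trevisan's recursive threshold rounding [19], adapted to $q$ labels.

**Lemma 1.** *Let $E'$ be a set of constraints. Suppose that every nonempty $F\subseteq E'$ has a soft labeling whose quotient is at most $K$ times the mean length of $F$. Then some labeling violates weight at most $8\sqrt{K\varepsilon}$ in $E'$.*

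*Proof.* Let $F$ consist of the constraints of $E'$ with both ends still unlabeled, and let $W$ be their original weight. Their mean length is at most $2\varepsilon/W$. Take the promised $g$. For a threshold $\tau>0$, label each $u$ with $|g(u)|^2>\tau$ by the nonzero coordinate of $g(u)$.

Call a constraint *settled* if an end is labeled. Call it *lost* if it is settled without being fully labeled and satisfied. With $a=|g(u)|$ and $b=|g(v)|$, the thresholds that settle it have measure $\max(a^2,b^2)$. Those that lose it have measure $|a^2-b^2|$ if the labels match or $ab=0$, and $\max(a^2,b^2)$ otherwise. In both cases this is at most $(a+b)|g(v)-\pi_eg(u)|$.

Integrated over $\tau$, the settled weight is therefore at least $\|g\|^2$. By Cauchy–Schwarz, the lost weight is at most $\sqrt{8\mathcal E(g)}\,\|g\|$. Some threshold thus settles positive weight and loses at most a fraction $4\sqrt{K\varepsilon/W}$ of it. Repeating until $F$ is empty loses at most $4\sqrt{K\varepsilon}\int_0^1W^{-1/2}dW$. □

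### 2.3 Correlation along walks

A *step* is a random triple $(a,b,\pi)$, consisting of two vertices and a permutation, with the same law as $(b,a,\pi^{-1})$. Concatenating $k$ steps as a stationary Markov chain, and composing the permutations, gives the *$k$-fold step*. Let $\xi_a\in\mathbb R^q$ be a function of $x_a$, and let $c_k$ be the mean of $\tilde{\mathbb E}\langle\xi_b,\pi\xi_a\rangle$ over the $k$-fold step. The next lemma is a form of the sampling argument in [18, 15].

**Lemma 2.** *Suppose that the solution has order $m+1$ on the vertices involved, and that $c_1\ge c_0/2>0$. Then $c_k\ge4^{-k}c_0$ for every power of two $k$ with $4^k\le m$.*

*Proof.* From a stationary vertex $a$, take $m$ independent $k$-fold steps $(a,b_i,\pi_i)$, and put $\zeta=\frac1m\sum_i\pi_i^{-1}\xi_{b_i}$. At most $m+1$ variables occur, so they have a joint distribution. Cauchy–Schwarz for $\langle\xi_a,\zeta\rangle$ gives

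$$c_k^2\le c_0\big(c_0/m+(1-1/m)c_{2k}\big).$$

Hence $c_k/c_0\ge2\cdot4^{-k}$ implies $c_{2k}/c_0\ge2\cdot4^{-2k}$, provided that $4^{2k}\le m$. □

## 3 Tree decompositions and anchored partitions

Write $\beta(h)=2^{\log^*h}$. This section proves the following.

**Proposition 1.** *Let $G$ be a $K_h$-minor-free graph, $h\ge3$, with positive edge lengths, and let $\Delta>0$. There is a random partition of $V$ such that:*

*(a) each part lies within distance $\Delta$ of a set of at most $h^4$ vertices, called its anchors;*

*(b) each edge $e$ is cut with probability $O(\beta(h)\ell_e/\Delta)$.*

*The partition and its anchors can be sampled in polynomial time.*

Anchors need not belong to their part. Section 5.2 shows that the factor $\beta(h)$ is optimal.

### 3.1 Buffered cop decompositions

We may assume that $G$ is connected. We use the theorem of Chang, Conroy, Le, Milenković, Solomon and Than [8], which refines [1] and is also described in [11]. For each $R>0$, it constructs in polynomial time a partition of $V$ into *supernodes*, arranged as the nodes of a rooted tree. Let $\operatorname{dom}\eta$ be the subgraph induced by $\eta$ and its descendants. Let $\operatorname{bag}\eta$ consist of $\eta$ and its ancestors adjacent to $\operatorname{dom}\eta$. The following properties hold.

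1. Adjacent supernodes are comparable in the tree, and $|\operatorname{bag}\eta|\le h$.
2. Each $\eta$ contains a rooted shortest-path tree $T_\eta$ of $\operatorname{dom}\eta$ with at most $h$ leaves. Every vertex of $\eta$ is within distance $R$ of $T_\eta$ in $\operatorname{dom}\eta$.
3. If $\zeta$ is an ancestor of $\eta$ outside $\operatorname{bag}\eta$, then its distance from $\operatorname{dom}\eta$ in $\operatorname{dom}\zeta$ is at least $R/h$.

We write $\eta\le\zeta$ when $\zeta$ is $\eta$ or an ancestor of it, and $[\eta,\zeta]$ for the tree path between them.

Let $U(\eta)$ be the set of proper ancestors $\zeta$ that can be reached from $\operatorname{dom}\eta$ by a path of length at most $R$ in $\operatorname{dom}\zeta$. A known type of count (see [11]) gives

$$|U(\eta)|\le h^{2h+1}.\tag{2}$$

To see this, follow such a path, starting with $\eta_0=\eta$. When it first leaves $\operatorname{dom}\eta_i$, it enters some $\eta_{i+1}\in\operatorname{bag}\eta_i$. The resulting sequence ends at $\zeta$. Traverse it greedily, jumping from $\eta_i$ to the last term in $\operatorname{bag}\eta_i$. Two consecutive jumps from $\eta_i$ end outside that bag, so by property 3 they span length at least $R/h$. There are thus at most $2h+1$ jumps. Each has at most $h$ choices, including staying put, which proves (2).

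Now assign *ranks* in $\{0,\dots,h^{2h+1}\}$ from the root downwards. Give $\eta$ a rank that differs, for each $\zeta\in U(\eta)$, from the largest rank on $[\eta,\zeta]\setminus\{\eta\}$. Any $\zeta\in U(\eta)$ is either the parent $\eta^+$ or a member of $U(\eta^+)$. By induction,

$$[\eta,\zeta]\text{ has a unique node of largest rank whenever }\zeta\in U(\eta).\tag{3}$$

### 3.2 Stable selection of a node

A *profile* is a nondecreasing map $f$ from $[0,1]$ to a finite rooted tree. Profiles $f,f'$ are *$\delta$-close* if $f(s)\le f'(s+\delta)$ and $f'(s)\le f(s+\delta)$ for $0\le s\le1-\delta$. A *selector with constant $b$* for a family of profiles is a random map $S$ such that $f(0)\le S(f)\le f(1)$ always, and $\mathbb P(S(f)\ne S(f'))\le b\delta$ for $\delta$-close profiles.

The recursion below is modeled on those for private and replicable interior points [5, 6, 16].

**Lemma 3.** *Let the nodes have ranks in $\{0,\dots,D\}$. Consider a family of profiles for which every interval $[f(s),f(s')]$ has a unique node of largest rank. This family has a selector with constant $O(2^{\log^*D})$.*

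*Proof.* Suppose that the family of all profiles in the chain $\{0,\dots,D\}$ has a selector with constant $b\ge1$. We construct one for the given family with constant $2b+O(\sqrt b)$.

Put $\theta=1/(12\sqrt b)$ and $I(w)=[f(\frac12-w),f(\frac12+w)]$. Let $f^\sharp(s)$ be the largest rank on $I(\theta+s(\frac12-3\theta))$. Apply the chain selector to $f^\sharp$, obtaining $k$, and *mark* the nodes of rank at least $k$. Then $I(\theta)$ contains at most one marked node, and $I(\frac12-2\theta)$ contains at least one.

Draw independent uniform variables $\sigma\in[\frac12-\theta,\frac12+\theta]$ and $\tau\in[1-2\theta,1-\theta]$, shared by all profiles. Output the lowest marked node in $[f(\sigma),f(\tau)]$. If there is none, output the highest marked node in $[f(2\theta),f(\sigma)]$.

Let $f,f'$ be $\delta$-close. We may assume that $\delta\le\theta$, since otherwise a bound of $O(\delta/\theta)$ is trivial. All nodes examined for $f'$ then lie on $[f(0),f(1)]$. The derived profiles are $\delta/(\frac12-3\theta)$-close, so they give different values of $k$ with probability at most $2b\delta/(1-6\theta)$.

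Condition on equal values of $k$. Consider the marked node in $I(\theta)$ and the first marked node above $I(\theta)$, where these exist. For each such $z$, the statements $f(s)\le z$ and $z\le f(s)$ each change truth value at most once. Except with probability $O(\delta/\theta)$, both $\sigma$ and $\tau$ are farther than $\delta$ from these switching points and from $\frac12\pm\theta$. In that event the same marked nodes of $[f(0),f(1)]$ lie below $f(\sigma)$ as below $f'(\sigma)$. Moreover, the next marked node is at most $f(\tau)$ exactly when it is at most $f'(\tau)$. The outputs therefore agree, and the constant is $2b/(1-6\theta)+O(1/\theta)=2b+O(\sqrt b)$.

To handle the chain itself, rank $i\in\{0,\dots,D\}$ by the exponent of two in $i+1$. Every interval has a unique largest rank, and the range shrinks to $\lfloor\log_2(D+1)\rfloor$. After $\log^*D+O(1)$ reductions we reach $\{0,1\}$, where evaluation at a uniform point is a selector with constant $O(1)$. Each reduction multiplies $\sqrt b$ by $\sqrt2$ and adds $O(1)$. □

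### 3.3 Proof of Proposition 1

Take $R=\Delta/3$. The ball of radius $sR$ about $u$ is connected, so one of the supernodes meeting it is an ancestor of all the others. Call this supernode $f_u(s)$. For $s<s'$, the node $f_u(s')$ equals $f_u(s)$ or lies in $U(f_u(s))$. The profiles at the ends of an edge $e$ are $\ell_e/R$-close. By (3) and Lemma 3, we can select nodes $\eta(u)\in[f_u(0),f_u(1)]$ that differ across $e$ with probability $O(\beta(h)\ell_e/R)$.

Let $\phi_\zeta$ denote distance in $\operatorname{dom}\zeta$ from the root of $T_\zeta$. Draw $\omega$ uniformly from $[0,1]$, and partition the vertices according to

$$\eta(u)\quad\text{and}\quad\big(\lfloor\phi_\zeta(u)/(hR)+\omega\rfloor\big)_{\zeta\in\operatorname{bag}\eta(u)}.$$

The second item adds at most $\ell_e/R$ to the probability of cutting $e$.

Fix a part, with selected node $\eta$, and a vertex $u$ in it. Follow a shortest path from $u$ to $f_u(1)$ until it first meets $\eta$ or leaves $\operatorname{dom}\eta$. It has then reached some $\zeta\in\operatorname{bag}\eta$ while staying in $\operatorname{dom}\zeta$. By property 2, $u$ is within $2R$, in $\operatorname{dom}\zeta$, of a vertex $y\in T_\zeta$.

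For fixed $\zeta$, the values $\phi_\zeta(y)$ arising from this part lie in an interval of length $(h+4)R$. On each root-to-leaf path of $T_\zeta$, at most $h+5$ vertices cover those $y$ to within distance $R$. This gives at most $h^2(h+5)\le h^4$ anchors. □

## 4 Approximation based on treewidth

### 4.1 Statement of the result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that a unique game with constraint graph $G$ has a solution of order $r$ and cost at most $\varepsilon\in(0,1]$.*

*(a) If $G$ has no $K_h$ minor, $h\ge3$, and $r\ge L^Ch^{1/L}$ for some $L\ge2$, then*

$$\mathrm{opt}\le C\Big(\sqrt{\varepsilon L\log L}+\beta(h)\,\varepsilon\Big).\tag{4}$$

*In particular, this holds with $h=t+2$ when $G$ has treewidth $t$.*

*(b) If $q=2$, $G$ has pathwidth at most $t$, and $5\le r\le t$, then*

$$\mathrm{opt}\le C\sqrt{\varepsilon\log(t/\varepsilon)/\log r}.$$

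**Remarks:**

(a) Take $\varepsilon=(\log t)^{-1/2}$, which is beyond the range of low-diameter decompositions. For large treewidth $t$, part (a) certifies that 99% of the weight can be satisfied using order $\exp(O(\sqrt{\log t}\,\log\log t))$. This order is smaller than every fixed power of $t$.

(b) A game with only $h$ variables needs no partition, and our proof then gives the first term of (4) alone. Passing to arbitrarily large $K_h$-minor-free games costs only the second term. The first term dominates whenever $L\ge\beta(h)$ and $\varepsilon L\le1$.

### 4.2 Proof of Theorem 1

Fix $\Delta=10^{-4}$. Appendix A proves the following lemma.

**Lemma 4 (Rounding from anchors).** *There is an absolute constant $C_1$ for which the following holds. Let $L\ge2$, and let $m\ge L^{C_1}$ be an integer. Let $F$ be a nonempty set of constraints whose vertices lie within distance $\Delta$, in $G$, of a set $A$ with $|A|\le m^L$. Suppose that the solution has order three on $V$ and order $2m$ on $A$. Then $F$ has a soft labeling of quotient $O(\bar\ell L\log L)$.*

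For part (a), Proposition 1 supplies a partition that cuts weight $O(\beta(h)\varepsilon)$. Let $F$ be any nonempty set of uncut constraints. Its restriction to some part has mean length at most that of $F$. Apply Lemma 4 to this restriction, with $4L$ in place of $L$ and

$$m=\big\lceil\max\{(4L)^{C_1},h^{1/L}\}\big\rceil.$$

Then $h^4\le m^{4L}$, and $2m\le r$ for suitable $C$. Extending the soft labeling by zero preserves its quotient. Lemma 1 now applies to the uncut constraints with $K=O(L\log L)$, which proves (4).

For part (b), we order the vertices as in the bound on weak coloring numbers in [12]. In each component, take a shortest path from the first bag meeting that component to the last. This path meets all bags of the component. Place the vertices of these paths above all remaining vertices, delete them, and repeat. There are at most $t+1$ rounds.

For an integer $T$, let $R_z$ be the set reachable from $z$ in at most $T$ edges without going above $z$. A shortest path has at most $2T+1$ vertices within $T$ edges of a given vertex. Hence each vertex lies in at most $J=(t+1)(2T+1)$ of the sets $R_z$.

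Fix a set $F$ of constraints, and note that $\bar\ell\ge\varepsilon$. Identify the labels and the permutations with signs. Let $P$ be the signed transition operator of the lazy random walk on $F$. Its spectrum lies in $[0,1]$; write its norm as $1-\lambda_0/2$. The positive and negative parts of a top eigenfunction form a soft labeling of quotient at most $\lambda_0$. By Lemma 1, it suffices to prove

$$\lambda_0=O\big(\bar\ell\log(t/\varepsilon)/\log r\big).\tag{5}$$

We may assume that $\bar\ell<1/2$.

Use $k_0=\lfloor1/(2\bar\ell)\rfloor$ lazy moves as one step, and put $\xi_u=x_u(1,-1)/\sqrt2$. Then $c_0=1$, and $c_1\ge1/2$ by (1). Let $k$ be the largest power of two with $4^k\le r-1$, and set $T=kk_0$. Lemma 2 gives

$$1/r\le c_k\le\sum_{u,v}d_u|P^T(u,v)|.$$

Split each walk at the first visit to its highest vertex $z$, and reverse the initial piece. This gives two walks from $z$, one staying strictly below $z$ after its start and one never going above $z$. For either kind, let $M_i(z)\le1$ be the $\ell_1$ norm of the signed endpoint distribution after $i$ moves. Restricting the allowed vertices does not increase the operator norm, so

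$$d_zM_i(z)\le(1-\lambda_0/2)^i\Big(d_z\sum_{u\in R_z}d_u\Big)^{1/2}.$$

By Cauchy–Schwarz, the sum over $z$ is at most $(1-\lambda_0/2)^i\sqrt J$. One of the two pieces has at least $T/2$ moves. Summing over the splitting time yields

$$1/r\le(T+1)\sqrt J\,e^{-\lambda_0T/4}.$$

Since $T=\Theta(\log r/\bar\ell)$, this proves (5). □

### 4.3 A smaller set of constraints

Apart from triples, part (a) uses marginals only inside anchor sets. These sets depend on the solution, but they can be found as they are needed.

**Corollary 1.** *Let $L\ge2$ and $r=\lceil L^Ch^{1/L}\rceil$. Given a rational $\varepsilon\in(0,1]$ and a unique game with rational weights on a $K_h$-minor-free graph, a randomized algorithm correctly reports either that $\mathrm{opt}>\varepsilon$ or that (4) holds. Its expected time is $(hq)^{O(r)}$ times a fixed polynomial in the input size.*

*Proof.* Consider the polytope of order-three solutions of cost at most $\varepsilon$ whose restriction to each set of at most $h^4$ vertices extends to order $r$. It is nonempty if $\mathrm{opt}\le\varepsilon$.

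Run the ellipsoid method [14]. At each query point, check the order-three constraints and the cost. Next, sample partitions until the cut weight is at most twice the bound on its expectation. For each anchor set, a linear program of size $(hq)^{O(r)}$ either finds an extension or gives a separating inequality of encoding length $(hq)^{O(r)}$. If every extension exists, the proof of Theorem 1(a) gives (4). If this never happens, the ellipsoid method certifies that the polytope is empty. □

## 5 Illustrative examples

### 5.1 MAX-CUT

MAX-CUT is the binary unique game in which every constraint requires unequal labels. On graphs of pathwidth at most $t$, SA of order $r=t^\alpha$, with $5\le r\le t$, has approximation ratio $\frac12+\Omega(\alpha)$. Indeed, if the relaxed cost exceeds $c\alpha$, a random cut attains this ratio. Otherwise Theorem 1(b) gives $\mathrm{opt}\le1/4$, for a small enough constant $c$.

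This replaces the number of vertices by pathwidth in the MAX-CUT theorem of [15]. Some fixed power of $t$ is necessary for any fixed ratio above $1/2$, already on $t$-vertex graphs [10]. An $n$-vertex graph of treewidth $t$ has pathwidth $O(t\log n)$, so order $O((t\log n)^\alpha)$ suffices at treewidth $t$.

### 5.2 Sharpness of the partition

We show that the factor $\beta(h)$ in Proposition 1 is necessary, however the number of anchors is bounded in terms of $h$. The construction combines interlacing graphs [17] with a recursion in the style of [6].

Put $k=2^j-1$. Call nondecreasing tuples $\sigma=(\sigma_0,\dots,\sigma_k)$ and $\sigma'$ *adjacent* if $\sigma_{i-1}\le\sigma'_i$ and $\sigma'_{i-1}\le\sigma_i$ for all $i$. Define $D_1=1$ and $D_{j+1}=2^{(j+2)D_j}-1$.

*Claim.* Suppose that a random map sends each tuple with entries in $\{0,\dots,D_j\}$ to an integer, which lies in $[\sigma_0,\sigma_k]$ with probability at least $1-2^{-j-1}$. Then some adjacent pair receives different values with probability at least $1/4$.

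For $j=1$, use the path $(0,0),(0,1),(1,1)$. For the inductive step, take a map for $j+1$. Put $M=2^{j+2}$, and draw $c$ uniformly from $\{0,\dots,M^{D_j}-1\}$. A block of level $i$ is an aligned interval of $M^i$ integers. Replace $\sigma$ by the sorted endpoints of the blocks of levels $\sigma_0,\dots,\sigma_k$ that contain $c$. This doubles the length and preserves adjacency.

Apply the given map, obtaining $p$, and output the least level at which $p$ and $c$ share a block (or zero if none exists). When $p$ is in range, this level is at most $\sigma_k$. It is below $\sigma_0$ with probability at most $1/M$, since, given the endpoints, $c$ is uniform in its block of level $\sigma_0$. The total failure probability is at most $2^{-j-1}$. Induction and averaging over $c$ prove the claim.

Now take a complete $B$-ary tree of depth $D_j$. Form a graph on the pairs $(\sigma,z)$, where $z$ is a tree node of depth $\sigma_k$. Join two pairs by a unit-length edge if their tuples are adjacent and their nodes are comparable. The root-to-leaf paths give a tree decomposition with bags of size at most $t=(D_j+1)^{k+1}$, and $\log^*t\le j+O(1)$.

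After $s\le k$ moves from $(\sigma,z)$, the last entry of the tuple is at least $\sigma_{k-s}$. Thus the ball of radius $k$ stays below the ancestor of $z$ at depth $\sigma_0$.

Consider a random partition in which each part is within distance $k$ of $N$ anchors, and take $B\ge2^{j+1}N$. Draw an independent uniform leaf $y$. For each $\sigma$, consider the part containing $(\sigma,z)$, where $z$ is on the path to $y$. Output the greatest depth of a common ancestor of $y$ and the node of an anchor of that part. This depth is at least $\sigma_0$, and it exceeds $\sigma_k$ with probability at most $N/B$.

By the claim, some edge is cut with probability at least $1/4$. The factor in Proposition 1(b) must therefore be at least $k/4=\Omega(2^{\log^*t})$.

## 6 Conclusion

For nearly satisfiable unique games, a small power of the treewidth, or of the size of an excluded minor, is a sufficient order for the SA relaxation. The cost of passing from few variables to small treewidth is the additive term $O(2^{\log^*h}\varepsilon)$. Section 5.2 shows that anchored partitions cannot reduce this term. It does not show that the relaxation itself incurs it. Whether (4) holds without that term remains open.

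## A Proof of Lemma 4

We reweight $F$ to obtain a logarithmic Sobolev inequality for the anchors, and deduce that a walk on the anchors spreads quickly. Conditioning then nearly determines their labels. Finally, we smooth these labels over $F$.

Write $a(u)\in A$ for an anchor within distance $\Delta$ of $u$, and $\sigma_u$ for the permutation along a shortest path from $a(u)$ to $u$. Set

$$\delta=2^{-9},\quad\kappa=2/\delta^2,\quad j=\lceil\log_2(100L)\rceil,\quad B=m^{1/(200j)},$$

$$\lambda=\bar\ell/\Delta,\qquad\rho=\kappa\lambda/\log B,\qquad K=\rho L\log m/\bar\ell=O(L\log L).$$

Taking $C_1$ large ensures that $\rho\le\lambda/2$, that $(B/\delta)^j\le m^{1/100}$, and that $m$ exceeds any required constant.

**Reweighting.** Let $b(u)=\frac1{2d_u}\sum_{e\ni u}w_e\ell_e$, so that $\sum_ud_ub(u)=\bar\ell$. For scalar $f\ge0$ with $\|f\|=1$, put $\mu(u)=d_uf(u)^2$, and let $\nu$ be the law of $a(u)$ under $\mu$. Choose $f$ to minimize

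$$\mathcal E(f)+K\,\mathbb E_\mu b+\rho H(\nu),$$

where $H$ is Shannon entropy. Call the minimum $\Lambda$. Comparison with $f=1$ gives $\Lambda\le2K\bar\ell$, and hence $\mathbb E_\mu b\le2\bar\ell$.

From now on we work on the supports of $\mu$ and $\nu$. The Lagrange condition says that, for every scalar $\psi$,

$$\mathcal E(f,f\psi)=\mathbb E_\mu\big[(\Lambda+\rho\log\nu(a)-Kb)\psi\big].$$

Here $\mathcal E(\cdot,\cdot)$ is the associated bilinear form, and the multiplier is identified by taking $\psi=1$. Let $\mathcal E_f$ be the energy with weights $w_ef(u)f(v)$. Expanding each square gives $\mathcal E(fg)=\mathcal E_f(g)+\mathcal E(f,f|g|^2)$ for scalar or vector-valued $g$. Consequently,

$$\mathcal E(fg)+K\,\mathbb E_\mu[b|g|^2]=\mathcal E_f(g)+\mathbb E_\mu\big[(\Lambda+\rho\log\nu(a))|g|^2\big].\tag{6}$$

Take scalar $g\ge0$ with $\mathbb E_\mu g^2=1$, and let $\nu'$ be the law of $a(u)$ under $g^2\mu$. Minimality of $f$ and (6) imply $\mathcal E_f(g)\ge\rho\,\mathrm{KL}(\nu'\|\nu)$. The entropy variational inequality gives $\mathrm{KL}(\nu'\|\nu)\ge M\nu'(W)-\log(1+e^M\nu(W))$. By homogeneity, every scalar $g\ge0$ satisfies

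$$\mathcal E_f(g)\ge\rho\big(M\,\mathbb E_\mu[g^2\mathbf 1_{a\in W}]-\mathbb E_\mu g^2\big)\quad\text{if }\nu(W)\le e^{-M}.\tag{7}$$

**A walk on the anchors.** Consider the continuous-time walk that leaves $u$ along a constraint $e$ with other end $v$ at rate $w_ef(u)f(v)/(2\mu(u))$. It is reversible for $\mu$ and has Dirichlet form $\mathcal E_f$; call its generator $-\mathcal L$. In stationarity, it accumulates length at rate

$$\sum_ew_ef(u)f(v)\ell_e\le\mathbb E_\mu b\le2\bar\ell.$$

Run it from $u\sim\mu$ for an exponential time of mean $1/\lambda$. If it ends at $v$ with composed permutation $\pi$, output the step $(a(u),a(v),\sigma_v^{-1}\pi\sigma_u)$. By (1), the mean violation probability of this step is at most $4\Delta$. Its transition operator on scalar functions of the anchors is

$$Qg=\mathbb E_\mu\big[\lambda(\lambda+\mathcal L)^{-1}(g\circ a)\,\big|\,a\big].$$

We claim that, for $g\ge0$ and $p\ge2$, with norms taken under $\nu$,

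$$\|Qg\|_p\le\delta\|g\|_p+B\|g\|_{p/2}.\tag{8}$$

The argument is a step of Moser iteration. Let $W=\{g>B\|g\|_{p/2}\}$, so that $\nu(W)\le B^{-p/2}$. The part of $g$ outside $W$ contributes at most the second term. For the remaining part, put

$$\Phi=\lambda(\lambda+\mathcal L)^{-1}\big((g\mathbf 1_W)\circ a\big)\ge0,\qquad y=\|\Phi\mathbf 1_{a\in W}\|_{L^p(\mu)}.$$

Pair the equation for $\Phi$ with $\Phi^{p-1}$. Use the elementary inequality

$$(s-t)(s^{p-1}-t^{p-1})\ge\tfrac2p(s^{p/2}-t^{p/2})^2\qquad(s,t\ge0),$$

then (7) for $\Phi^{p/2}$ with $M=\frac p2\log B$, and Hölder's inequality. Since $\rho\le\lambda/2$, the result is

$$\tfrac12\|\Phi\|_p^p+\kappa y^p\le\|g\|_p\,y^{p-1}.$$

Thus $y\le\|g\|_p/\kappa$, and $\|\Phi\|_p\le(2\kappa)^{1/p}\|g\|_p/\kappa\le\delta\|g\|_p$. Conditional expectation contracts $L^p$, which proves (8).

The operator $Q$ preserves the $L^1$ norm of nonnegative functions. Induction on $k$ and $i$ in (8) therefore gives

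$$\|Q^kg\|_{2^i}\le(B/\delta)^i\big(\|g\|_1+(2\delta)^k\big)\qquad(0\le g\le1).\tag{9}$$

**Conditioning.** We use global correlation rounding [4]. For a solution on $A$, let $\xi_a=\mathbf e_{x_a}-\tilde{\mathbb E}\mathbf e_{x_a}$, where $\mathbf e_i$ is the $i$th coordinate vector. Define $\gamma(a,a')\in[0,1]$ by

$$\gamma(a,a')^2=\tilde{\mathbb E}\big|\tilde{\mathbb E}[\xi_a\mid x_{a'}]\big|^2.$$

Condition successively on the labels of anchors drawn independently from $\nu$. Each conditioning increases $\mathbb E_{a\sim\nu}|\tilde{\mathbb E}\mathbf e_{x_a}|^2\in[0,1]$, in expectation, by the current value of $\mathbb E_{\nu\times\nu}\gamma^2$. After some number of conditionings less than $m$, this value has expectation at most $1/m$. Violation probabilities are preserved in expectation.

By Markov's inequality, we can fix a conditioned solution of order $m+1$ on $A$ for which

$$\mathbb E_{\nu\times\nu}\gamma^2\le3/m\quad\text{and the step has mean violation probability at most }12\Delta.$$

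Define $\xi_a$, $\gamma$ and $c_k$ using this solution. Centering reduces second moments, so $c_0-c_1=\frac12\mathbb E\,\tilde{\mathbb E}|\xi_{a'}-\pi\xi_a|^2\le12\Delta$.

We show that $c_0\le24\Delta$. Otherwise $c_1\ge c_0/2$. Choose a power of two $k$ with $m^{1/8}\le4^k\le m^{1/4}$. Lemma 2 gives $c_k\ge24\Delta m^{-1/4}$.

On the other hand, $\tilde{\mathbb E}\langle\xi_{a'},\pi\xi_a\rangle\le\gamma(a,a')$ for every $\pi$. Put $\gamma_a=\gamma(a,\cdot)$ and $p=2^j\ge100L$. By (9) and Cauchy–Schwarz,

$$\begin{aligned}
c_k&\le\sum_a\nu(a)(Q^k\gamma_a)(a)\le\sum_a\nu(a)^{1-1/p}\|Q^k\gamma_a\|_p\\
&\le|A|^{1/p}(B/\delta)^j\big(\sqrt{3/m}+(2\delta)^k\big)\le3m^{-0.48}.
\end{aligned}$$

For large $m$, the two bounds contradict each other.

Let $z_a$ be a most likely label of $a$. Then $\tilde{\mathbb P}(x_a\ne z_a)\le\tilde{\mathbb E}|\xi_a|^2$. A union bound shows that the labeling $z$ violates the step with probability at most $12\Delta+2c_0\le60\Delta$.

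**Smoothing.** Put $g_0(u)=\mathbf e_{\sigma_u(z_{a(u)})}$. Let $\hat{\mathcal L}$ be the operator on $L^2(\mu;\mathbb R^q)$ with quadratic form $\mathcal E_f$, and put $\hat R=\lambda(\lambda+\hat{\mathcal L})^{-1}$. This operator transports values back along the walk, and its spectrum lies in $(0,1]$. The violation probability just bounded equals $\langle g_0,(1-\hat R)g_0\rangle_\mu$. Hence $g_1=\hat Rg_0$ satisfies

$$\|g_1-g_0\|_\mu^2\le60\Delta,\qquad\mathcal E_f(g_1)=\lambda\langle\hat Rg_0,(1-\hat R)g_0\rangle_\mu\le\lambda.$$

Define $\Theta:\mathbb R^q\to\mathbb R^q$ by $\Theta(y)_i=(y_i-\max_{i'\ne i}y_{i'})_+$. It commutes with permutations, fixes coordinate vectors, and has at most one nonzero coordinate. It is 3-Lipschitz, because each coordinate is 2-Lipschitz and two of its values differ in at most two coordinates.

For $g=\Theta\circ g_1$, we obtain $\mathcal E_f(g)\le9\lambda$ and $\|g\|_\mu\ge1-3\sqrt{60\Delta}\ge1/2$. Extend $fg$ by zero. It is a soft labeling with $\|fg\|=\|g\|_\mu$. Since $\log\nu\le0$, identity (6) bounds its quotient by $36\lambda+\Lambda=O(\bar\ell L\log L)$. □
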